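# LEAST-VOLUME ROTATION COORDINATES ON SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of rotation coordinates on $\mathbb S^d$ is a section of $SO(d+1)\to\mathbb S^d$. Its volume governs the rotation-averaged variance of the associated kernel density estimator. For every $d\ge2$, we determine the least volume of a section that is smooth outside a finite set, with no restriction on the number, position or type of the poles. The minimum is attained by Euler angles for $d=2$, by quaternion multiplication for $d=3$, by its suspension for $d=4$, and by a field of reflections for all $d\ge5$. For $d\ne4$ we prove that the minimizer is unique up to congruence. In particular, the north–south field has least area among all unit vector fields on $\mathbb S^2$ with finitely many singularities. We also show that octonion multiplication has least volume among the pole-free sections over $\mathbb S^7$.

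**Keywords.** Rotation coordinates, volume of frame fields, integral geometry, kernel density estimation.

**2020 Mathematics Subject Classification.** Primary 53C38; Secondary 53C65, 57R25, 62G07, 62R30

## 1. INTRODUCTION

A direction is often represented by a rotation that carries a reference point to it. Such a choice is a section of $SO(d+1)\to\mathbb S^d$, or equivalently an orthonormal frame field. It must have singularities unless $d=1,3,7$. Djaouani and Djerfi [8] use the Euler-angle section over $\mathbb S^2$ to construct a kernel density estimator. They compute the area of this section, stress that the estimator depends on it, and propose extensions to other homogeneous spaces. This raises the question of which section to choose. We show that the variance constant of the estimator is controlled by the volume of the section, and we solve the resulting minimization problem on every sphere.

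The volume of a single unit vector field has been studied since Gluck and Ziller [10] proved that Hopf fields minimize it on $\mathbb S^3$. Pedersen [15] introduced singular fields of small volume and related cycles in Stiefel manifolds, which go back to Pontryagin. Our reflection section is the full-frame version of these. On $\mathbb S^2$, Borrelli and Gil-Medrano [2] proved that the Pontryagin field is minimizing among fields whose graphs close up without boundary. Brito, Chacón and Johnson [4] proved that the north–south field is minimizing among fields with two antipodal singularities, and [5] refines this according to the indices. For odd spheres, arbitrary configurations of singularities are discussed in [6], with bounds that are not sharp in general. For frames, the pole-free case $d=3$ follows from calibration by Cartan forms [16]. To our knowledge, the minimum over arbitrary finite singular sets was not known for frames, even on $\mathbb S^2$.

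The scope of the results is as follows. Sections may have finitely many poles but no cuts. If cuts were free, piecewise nearly parallel frames would make the problem trivial. The statistical statements compare variances at a common bandwidth and make no claim about bias.

Write $\sigma_d$ for the volume of $\mathbb S^d$. Our results are the following:

- the least volume is $2\pi^2$, $4\sqrt2\,\pi^2$ and $4\sqrt2\,\pi^3$ for $d=2,3,4$, and it is $2^{d-1}\sigma_d$ for every $d\ge5$;
- the minimizer is unique up to congruence for $d\ne4$, and for $d=2$ it is the section of [8];
- the least volume of a pole-free section over $\mathbb S^7$ is $2^7\sigma_7$, twice the minimum with poles;
- these values give the smallest asymptotic ratio between the rotation-averaged integrated variances of section-based and intrinsic estimators, which is $\pi/2$ on $\mathbb S^2$.

Section 2 states the main theorems and Section 3 gives their statistical meaning. Section 4 treats $d=2$ and $d=4$. Section 5 proves sharp inequalities for determinants of Killing fields, from which Section 6 deduces the other cases. Section 7 lists some remaining questions.

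## 2. GEOMETRIC FRAMEWORK

Let $\sigma$ be the surface measure of $\mathbb S^d\subset\mathbb R^{d+1}$, let $e_0$ be the north pole, and let $B(z,t)$ be the open cap with centre $z$ and radius $t$. We give $SO(d+1)$ the bi-invariant metric
$$\langle X,Y\rangle=\tfrac12\operatorname{tr}(X^\top Y),$$
for which $g\mapsto ge_0$ is a Riemannian submersion. This is half the metric of [8]. We write $u\wedge v=vu^\top-uv^\top$.

An *admissible section* is a smooth map $s:\mathbb S^d\setminus E\to SO(d+1)$ with $E$ finite and $s(x)e_0=x$. The $\mathfrak{so}(d)$-component $\omega$ of $s^{-1}ds$ is the connection form of the frame $se_1,\dots,se_d$. The differential $ds$ shortens no vector, and the volume of the image is
$$\operatorname{Vol}(s)=\int_{\mathbb S^d}j_s\,d\sigma,\qquad j_s=\det(I+\omega^*\omega)^{1/2}.$$
For $d=2$ this is the Gluck–Ziller area of the unit field $se_1$. A section is *congruent* to $s$ if, off a finite set, it equals $x\mapsto g\,s(g^{-1}x)\,h$ with $g,h\in O(d+1)$ and $he_0=e_0$.

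There are three model families.

**(a) Multiplication.** For $d=1,3,7$, let $s(x)=L_x$ be left multiplication by a unit complex number, quaternion or octonion. It scales lengths by $\sqrt{(d+1)/2}$, so the volumes are $2\pi$, $4\sqrt2\,\pi^2$ and $2^7\sigma_7$.

**(b) Suspension.** For $d=2,4$, identify $e_0^\perp$ with $\mathbb C$ or $\mathbb H$ so that $e_1=1$, and put
$$s(\cos\theta\,e_0+\sin\theta\,w)=\operatorname{diag}(1,L_w)\exp(\theta\,e_0\wedge e_1),\qquad 0<\theta<\pi.$$
The induced metric is $d\theta^2+|dL_w|^2$, so the volumes are $2\pi^2$ and $4\sqrt2\,\pi^3$. For $d=2$ this is, up to congruence, the section of [8].

**(c) Reflection.** Let $H_u$ be the reflection in $u^\perp$, and put $s(x)=H_{x+e_0}H_{e_0}$ for $x\ne-e_0$. The unit vector $u$ along $x+e_0$ ranges over a hemisphere, and $u\mapsto H_u$ doubles lengths. The volume is therefore $2^{d-1}\sigma_d$.

**Theorem 2.1.** *Every admissible section over $\mathbb S^d$, $d\ge2$, satisfies $\operatorname{Vol}(s)\ge V_d$, where*
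$$V_2=2\pi^2,\qquad V_3=4\sqrt2\,\pi^2,\qquad V_4=4\sqrt2\,\pi^3,\qquad V_d=2^{d-1}\sigma_d\quad(d\ge5).$$
*Equality holds for* (b) *if $d=2,4$, for* (a) *if $d=3$, and for* (c) *if $d\ge5$. If $d\ne4$, every minimizer is congruent to this model.*

**Theorem 2.2.** *Every smooth section over all of $\mathbb S^7$ has volume at least $2^7\sigma_7$. Octonion multiplication attains this value.*

We shall use the following Crofton formula. For a $(d-1)$-form $\Pi$ on $\mathbb S^d\setminus E$,
$$\frac1{\sigma_d}\int_{\mathbb S^d}\Big(\int_{\partial B(z,t)}\big|\Pi|_{\partial B(z,t)}\big|\Big)d\sigma(z)=\frac{\sin^{d-1}t}{\pi}\int_{\mathbb S^d}|\Pi|\,d\sigma. \tag{2.1}$$
Indeed, a random point of a random $\partial B(z,t)$, together with its normal, is uniform on the unit tangent bundle, and $\int_{\mathbb S^{d-1}}|u_1|\,du=\sigma_d/\pi$.

## 3. STATISTICAL MODEL AND ESTIMATOR

Let $K:[0,\infty)\to[0,\infty)$ be continuous and compactly supported, with $K(0)>0$. Put
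$$m_0(K)=\int_{\mathbb R^d}K(|u|)\,du,\qquad R(K)=\int_{\mathbb R^d}K(|u|)^2\,du.$$
Let $D$ be the geodesic distance of $SO(d+1)$. For independent observations $x_1,\dots,x_n$ with a common density, the pole-corrected estimator of [8] extends to any admissible section as
$$\hat f_h(x)=\frac1{nB_h(x)}\sum_{i=1}^nK\Big(\frac{D(s(x),s(x_i))}h\Big),\qquad B_h(x)=\int K\Big(\frac{D(s(x),s(z))}h\Big)d\sigma(z).$$

The orientation of the density relative to the coordinates is unknown. For a bounded density $f$, we therefore average over rotations with the Haar probability measure:
$$\mathcal V_h(s)=\int_{SO(d+1)}\int_{\mathbb S^d}\operatorname{Var}_{f\circ g}\hat f_h(x)\,d\sigma(x)\,dg.$$
For the intrinsic estimator, which uses the spherical distance, this quantity is asymptotic to $R(K)/(nh^dm_0(K)^2)$.

**Proposition 3.1.** *For every admissible section,*
$$\liminf_{h\to0}nh^d\,\mathcal V_h(s)\ \ge\ \frac{R(K)}{m_0(K)^2}\,\frac{\operatorname{Vol}(s)}{\sigma_d}.$$
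*For the models* (a)–(c), *the limit exists and equality holds.*

*Proof.* Define $C_h$ like $B_h$, with $K^2$ in place of $K$. The average of $f\circ g$ is the uniform density, and $0\le\mathbb E\hat f_h\le\sup f$. Hence
$$nh^d\,\mathcal V_h(s)=\frac1{\sigma_d}\int\frac{h^dC_h}{B_h^2}\,d\sigma+O(h^d).$$
Since $D(s(x),s(z))$ dominates the spherical distance, the kernel localizes at $x$. For $x\notin E$, a change of variables gives $h^{-d}B_h\to m_0(K)/j_s$ and $h^{-d}C_h\to R(K)/j_s$. Fatou's lemma proves the inequality.

In each model, the closure of the image is a compact submanifold, possibly with boundary, on which $\sigma$ has density $1/j_s$. This density is constant in (a). In (b) and (c) it is comparable to the $(d-1)$st power of the distance to the hypersurface lying over the poles. Thus $B_h\ge ch^d/j_s$ for small $h$. Since $C_h\le B_h\sup K$, dominated convergence applies. $\square$

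By Theorem 2.1, the smallest asymptotic variance ratio relative to the intrinsic estimator is $V_d/\sigma_d$. It equals $\pi/2$, $2\sqrt2$ and $3\pi/\sqrt2$ for $d=2,3,4$, and $2^{d-1}$ for $d\ge5$.

**Remark 3.2.** For $d=3$ the optimal section is a homothety, so the ratio only reflects a rescaling of the bandwidth. For $d=2$ the form $\omega$ has a kernel at each point. The limiting smoothing window then has the same diameter as the intrinsic one, and the factor $\pi/2$ is a cost at equal window diameter.

## 4. DIMENSIONS TWO AND FOUR

From now on we assume, as we may, that $\operatorname{Vol}(s)<\infty$.

### 4.1. The two-sphere

We construct a Lipschitz potential adapted to the poles. The duality between such potentials and minimal matchings of singularities is an idea of Brezis, Coron and Lieb [3].

*Proof of Theorem 2.1 for $d=2$.* Let $k(p)$ be the index of $se_1$ at $p\in E$, so that $\sum k(p)=2$. Regard $\omega$ as a real $1$-form with $d\omega=-d\sigma$. Its integral over a small circle around $p$ tends to $2\pi k(p)$. Define the vector field $Z$ by $\iota_Zd\sigma=\omega$. Then $j_s=\sqrt{1+|Z|^2}$, and for Lipschitz $\varphi$,
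$$\int\langle Z,\nabla\varphi\rangle\,d\sigma=\int\varphi\,d\sigma-2\pi\sum_pk(p)\varphi(p). \tag{4.1}$$
This is Stokes' formula when $\varphi$ is constant near each pole. The general case follows by cutting off $\varphi-\varphi(p)$ near $p$, since $Z$ is integrable.

List the poles of positive index, with multiplicity, as $p_1,\dots,p_{m+2}$, and those of negative index as $n_1,\dots,n_m$. Choose the labels to minimize $\sum_{j\le m}\ell_j$, where $\ell_j=\operatorname{dist}(p_j,n_j)>0$. Define
$$\rho(x)=\min\Big\{\sum_{l=1}^r\big[\operatorname{dist}(p_{j_{l-1}},n_{j_l})-\ell_{j_l}\big]+\operatorname{dist}(p_{j_r},x)\Big\},$$
over all chains with $r\ge0$, $j_0\in\{m+1,m+2\}$ and $j_1,\dots,j_r\le m$.

Along a simple loop of indices, or a chain without repetitions, the sum of the brackets is the change in total length under a rematching. It is therefore nonnegative. It follows that the minimum exists, that $\rho\ge0$, and that $\rho(p_{m+1})=\rho(p_{m+2})=0$. The function $\rho$ is $1$-Lipschitz. Appending $j$ to a chain gives $\rho(p_j)\le\rho(n_j)-\ell_j$, and hence $\rho(n_j)=\rho(p_j)+\ell_j$.

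For $0<t<\pi/2$, put $P_j=B(p_j,t-\rho(p_j))$ and $N_j=B(n_j,t-\rho(n_j))$, where a cap of nonpositive radius is empty. Then $N_j\subset P_j$. We claim that
$$\{\rho<t\}\subset P_{m+1}\cup P_{m+2}\cup\bigcup_{j\le m}(P_j\setminus N_j).$$
Take $x$ with $\rho(x)<t$ and an optimal chain for $x$. All the Lipschitz inequalities along this chain are equalities, so $x\in P_{j_r}$ and $N_{j_l}\subset P_{j_{l-1}}$. Let $l$ be least with $x\in P_{j_l}$. Either $l=0$ or $x\notin N_{j_l}$, which proves the claim. Taking areas gives
$$\sigma\{\rho<t\}\le4\pi(1-\cos t)+2\pi\int_0^t\nu(r)\sin(t-r)\,dr, \tag{4.2}$$
where $\nu(r)=\#\{j\le m:\rho(p_j)<r<\rho(n_j)\}$.

Now let $\varphi=\sin\min(\rho,\pi/2)$. Since $\varphi^2+|\nabla\varphi|^2\le1$, we have $j_s\ge\varphi+\langle Z,\nabla\varphi\rangle$. By (4.1) and (4.2),
$$\begin{aligned}\operatorname{Vol}(s)&\ge2\int_0^{\pi/2}\big(4\pi-\sigma\{\rho<t\}\big)\cos t\,dt+2\pi\int_0^{\pi/2}\nu(r)\cos r\,dr\\&\ge2\pi^2+2\pi\int_0^{\pi/2}\nu(r)\Big(\frac\pi2-r\Big)\sin r\,dr\ \ge\ 2\pi^2.\end{aligned}$$
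Here we used $2\int_r^{\pi/2}\cos t\,\sin(t-r)\,dt=\cos r-(\frac\pi2-r)\sin r$.

Suppose that equality holds. Then (4.2) is an equality for almost every $t$, so $P_{m+1}$ and $P_{m+2}$ are disjoint for all $t<\pi/2$. Their centres are antipodal, and $\rho\le\pi/2$. Also $\nu=0$ almost everywhere on $(0,\pi/2)$, which now forces $m=0$. Finally $Z=\nabla\varphi/\varphi$, so $\omega$ is the connection form of the north–south field. The field $se_1$ therefore makes a constant angle with that field. $\square$

### 4.2. The four-sphere

Here we slice the two Chern–Simons forms [7] of the frame by great spheres.

*Proof of Theorem 2.1 for $d=4$.* Each of the two simple ideals of $\mathfrak{so}(4)$ has an orthonormal basis with $[E_1,E_2]=\sqrt2E_3$ cyclically. Each generates a subgroup $SU(2)$ of volume $V_3$.

Fix one ideal. Let $A_1,A_2,A_3$ be the corresponding components of $\omega$. The curvature components $F_1=dA_1+\sqrt2A_2\wedge A_3$, and so on, are unit $2$-forms, all self-dual or all anti-self-dual. Put
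$$\Pi=A_1\wedge A_2\wedge A_3-\frac1{\sqrt2}\sum_iA_i\wedge F_i.$$
The Bianchi identity gives
$$d\Pi=-\frac1{\sqrt2}\sum_iF_i\wedge F_i=\pm\frac3{\sqrt2}\,d\sigma=\pm\frac{V_3}{\sigma_4}\,d\sigma.$$

Let $B$ be a hemisphere whose boundary misses $E$. For a frame that is smooth on $\overline B$, Stokes' formula gives $\int_{\partial B}\Pi=\pm V_3/2$. A change of frame on $\partial B$ lifts to $SU(2)\times SU(2)$. It changes $\Pi$ by an exact form plus a pull-back of the volume form of $SU(2)$, so it changes the integral by an element of $V_3\mathbb Z$. Thus $|\int_{\partial B}\Pi|\ge V_3/2$ for our frame, and (2.1) gives
$$\int|\Pi|\,d\sigma\ge\pi V_3/2=V_4/2.$$
The same holds for the form $\Pi'$ of the other ideal. It remains to prove that $|\Pi|+|\Pi'|\le j_s$.

Let $\lambda_i$ and $\mu_i$, $i=1,2,3$, be the singular values of the two components of $\omega$, in decreasing order. At a given point, rotate the $E_i$ so that the $A_i$ are orthogonal. Since $|A_i\wedge F_i|=|A_i|/\sqrt2$,
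$$|\Pi|+|\Pi'|\le\lambda_1\lambda_2\lambda_3+\mu_1\mu_2\mu_3+\tfrac12\sum_i(\lambda_i+\mu_i).$$
The right side is a symmetric trilinear form evaluated at the three vectors $(1,\lambda_i,\mu_i)$. Its diagonal value at a unit vector $(z,l,m)$ is
$$l^3+m^3+\tfrac32z^2(l+m)=\tfrac12(l+m)\big(3-(l+m)^2\big)\in[-1,1].$$
A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [1]. Hence
$$|\Pi|+|\Pi'|\le\prod_i(1+\lambda_i^2+\mu_i^2)^{1/2}\le j_s.$$
The last step is Fiedler's inequality [9]: for positive semidefinite matrices with decreasing eigenvalues $\alpha_i$ and $\beta_i$, the determinant of the sum is at least $\prod(\alpha_i+\beta_i)$. $\square$

## 5. DETERMINANT INEQUALITIES

### 5.1. A first-variation bound

Let $P\subset\mathfrak{so}(d+1)$ be an oriented $d$-plane with positive orthonormal basis $X_1,\dots,X_d$. Since $X_ia\perp a$, there is a homogeneous polynomial $\Delta$ of degree $d-1$ such that
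$$\det(b,X_1a,\dots,X_da)=\langle a,b\rangle\,\Delta(a). \tag{5.1}$$
Writing $\operatorname{av}$ for the mean over $\mathbb S^d$, put
$$J(P)=2^{d-1}\operatorname{av}|\Delta|,\qquad J^*(P)=2^{d-1}\operatorname{av}\Delta.$$
For odd $d$, $J^*$ is a multiple of the averaged pull-back of the volume form, considered in [12].

Call $P$ a *star* if $P=e\wedge\mathbb R^{d+1}$ for a unit vector $e$. Then $\Delta=\pm\langle a,e\rangle^{d-1}$, and $J=1$ by the duplication formula for $\Gamma$. Thus $J=\mathbb E|\Delta(a)|/\mathbb E|a_0|^{d-1}$ for a standard Gaussian vector $a$, and similarly for $J^*$.

The quadratic form $Q(a)=\sum|X_ia|^2$ has trace $2d$. By the Hadamard and arithmetic–geometric mean inequalities,
$$|\Delta|\le(Q/d)^{d/2}\quad\text{on }\mathbb S^d. \tag{5.2}$$
Let $q$ be the largest eigenvalue of $Q$, with unit eigenvector $e$. Put $\delta=d-q$ and $y=q/d$, and write $a=a_0e+a'$ with $a'\perp e$.

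Decompose $X_i=e\wedge X_ie+Y_i$ with $Y_i\in\mathfrak{so}(e^\perp)$. Choose the basis so that the vectors $X_ie$ are orthogonal, with lengths $c_i$. Then the $Y_i$ are orthogonal, $|Y_i|^2=1-c_i^2$ and $\sum c_i^2=q$. The form $T(a')=\sum|Y_ia'|^2$ has trace $2\delta$ and eigenvalues in $[0,\min(\delta,q)]$. The plane is a star exactly when $\delta=0$.

We record two further estimates. For skew matrices, $|X|^2|Y|^2+\langle X,Y\rangle^2-\operatorname{tr}(X^2Y^2)$ is the squared norm of the exterior product of the associated $2$-forms. Summing over pairs gives
$$\operatorname{tr}Q^2\le d(d+1),\qquad\operatorname{tr}T^2\le\delta(\delta+1). \tag{5.3}$$
Also $\operatorname{tr}Q^k\le2dq^{k-1}$, so the cumulants of $Q(a)$ are at most those of a gamma law with shape $d/q$ and scale $2q$. For even $d$, (5.2) therefore gives
$$J\le2^{d-1}\prod_{j=0}^{d/2-1}\frac{2+2jy}{d+1+2j}. \tag{5.4}$$

The bound (5.2) is not sharp at stars. To obtain one that is, let $g_t$ multiply $e$ by $\exp t$ and fix $e^\perp$, and put $P_t=g_tPg_t$.

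**Lemma 5.1.** *Let $\mathcal J$ be $J$ or $J^*$, and suppose that $\frac{d}{dt}\mathcal J(P_t)\ge0$ at $t=0$. Then*
$$q\,\mathcal J(P)\,\mathbb E|a_0|^{d-1}\le\mathbb E\Big[|a_0|\Big(\frac{qa_0^2+T(a')}d\Big)^{d/2}\Big]. \tag{5.5}$$
*Consequently $y\,\mathcal J(P)\le G_d(y)$, where*
$$G_d(y)=\Big(\frac d2+1\Big)\int_0^1\big(yw+(1-y)(1-w)\big)^{d/2}dw$$
*is convex and $G_d(1)=1$.*

*Proof.* By (5.1), the polynomial associated with the matrices $g_tX_ig_t$ is $(\exp t)\Delta(g_ta)$. These matrices are orthogonal, with squared norms $c_i^2\exp(2t)+1-c_i^2$. Substituting $b=g_ta$ in the Gaussian integral and differentiating gives
$$\mathbb E|a_0|^{d-1}\,\frac d{dt}\Big|_{t=0}J(P_t)=\mathbb E\big[a_0^2|\Delta|\big]-q\,\mathbb E|\Delta|. \tag{5.6}$$
The same formula holds for $J^*$, with $\Delta$ in place of $|\Delta|$.

By (5.1), $a_0\Delta(a)$ is the determinant of the projections $a_0X_ie+Y_ia'$ of the vectors $X_ia$ to $e^\perp$. Their squared lengths sum to $qa_0^2+T(a')$, the cross term vanishing because $e$ is an eigenvector of $Q$. Bounding this determinant as in (5.2) proves (5.5).

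The right side of (5.5) is convex in the eigenvalues of $T$. It is therefore at most its value at $T=\delta(a_1^2+a_2^2)$. Polar coordinates in $(a_0,a_1,a_2)$ show that this value is $d\,G_d(y)\,\mathbb E|a_0|^{d-1}$. $\square$

### 5.2. Dimensions at least six

**Proposition 5.2.** *If $d\ge6$, then $J(P)\le1$, with equality only for stars.*

*Proof.* Let $P$ maximize $J$. Then $J(P)\ge1$ and Lemma 5.1 applies. We must show that $\delta=0$.

Let $d\ge7$. Since $G_d(\frac12)=(\frac d2+1)2^{-d/2}<\frac12$, convexity gives $G_d(y)<y$ on $[\frac12,1)$. This excludes $\frac12\le y<1$. If $y\le\frac12$, convexity bounds $\operatorname{av}Q^{d/2}$ by its value when $Q$ has four eigenvalues $d/2$ and the others zero. Then (5.2) gives
$$J\le b_d:=2^{d/2-1}\frac{\Gamma(\frac d2+2)\,\Gamma(\frac{d+1}2)}{\Gamma(d+\frac12)}.$$
Here $b_7<0.95$, and $b_{d+1}/b_d=\frac{(d+3)(d+1)}{\sqrt2(d+2)(d+1/2)}<1$. This case is excluded as well.

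Let $d=6$. If $q\le2.6$, then (5.4) gives $J<0.99$. Otherwise put $t_k=\operatorname{tr}T^k$. Evaluating the Gaussian moments in (5.5) yields
$$1728\,qJ\le48q^3+24q^2t_1+6q(t_1^2+2t_2)+t_1^3+6t_1t_2+8t_3.$$
Insert $t_1=2\delta$, $t_2\le\delta(\delta+1)$ and $t_3\le qt_2$. The right side is then at most $1728q-8\delta(3q^2+32q-99)$. The last bracket is positive for $q\ge2.6$, so $\delta=0$. $\square$

### 5.3. Dimension five

In odd dimensions the signed inequality is sufficient for our purpose.

**Proposition 5.3.** *If $d=5$, then $J^*(P)\le1$, with equality only for stars.*

*Proof.* Let $P$ maximize $J^*$, so that $J^*\ge1$. We exclude three ranges of $q$.

*Case 1: $10/3\le q<5$.* We have $G_5(\frac23)=(2^{7/2}-1)/3^{5/2}<\frac23$. Convexity and Lemma 5.1 give $J^*<1$.

*Case 2: $9/5\le q\le10/3$.* Put $\xi=q-\frac53$. On $\mathbb S^5$, the variable $w=a_0^2$ has mean $\frac16$ and variance $\frac5{144}$. Its second orthogonal polynomial is $80w^2-48w+3$, which has the root $w_0=(6+\sqrt{21})/20$.

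The conditional mean of $\Delta$ given $w$ is a quadratic polynomial, so at $w_0$ it equals its linear regression on $w$. By (5.6), $\operatorname{av}(w\Delta)=\frac q{10}\operatorname{av}\Delta$. Therefore
$$\operatorname{av}(\Delta\mid w=w_0)=\frac{J^*}{16}\Big(1+\frac{72}{25}\Big(w_0-\frac16\Big)\xi\Big)\ge\frac{1+1.043\,\xi}{16}.$$

The other five eigenvalues of $Q$ lie in $[0,q]$ and have mean $\bar q=(10-q)/5$. Their variance is thus at most $\bar q(q-\bar q)$. On $\{w=w_0\}$, the mean of $Q$ is $qw_0+\bar q(1-w_0)\le\frac53+0.435\xi$, and its variance is at most $\frac27(1-w_0)^2\bar q(q-\bar q)$. By Taylor's formula, the mean of $Q^{5/2}$ exceeds the $\frac52$-th power of the mean by at most $\frac{15}8\sqrt q$ times the variance. Using $\sqrt q(10-q)\le12.172$ and (5.2), we obtain
$$3.493\,(1+1.043\,\xi)\le\big(\tfrac53+0.435\,\xi\big)^{5/2}+0.347\,\xi.$$
At $\xi=\frac2{15}$, the left side exceeds $3.97$ and the right side is below $3.96$. At $\xi=\frac53$, the corresponding bounds are $9.56$ and $9.43$. The right side is convex, so the inequality fails on the whole interval.

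*Case 3: $q\le9/5$.* By (5.2), the quartic $F=\frac3{125}Q^2-\Delta$ is nonnegative. The Pfaffian is an odd function on $P$, so some nonzero $X\in P$ annihilates a $2$-plane $U$. Then $\Delta=0$ on $U$.

Let $w$ now be the squared length of the projection of $a\in\mathbb S^5$ to $U$. Its first two moments are $\frac13$ and $\frac16$. Hence every quadratic polynomial $\psi$ satisfies $\operatorname{av}\psi(w)=\frac89\psi(\frac14)+\frac19\psi(1)$. Applying this to the conditional mean of $F$ shows that $\operatorname{av}F$ is at least $\frac19$ of the mean of $F$ on the unit circle of $U$.

The eigenvalues of $Q$ lie in $[1,\frac95]$ and sum to $10$. Thus $Q$ has mean at least $1.4$ on that circle, and $\operatorname{tr}Q^2\le17.2$. Consequently $\operatorname{av}Q^2=(100+2\operatorname{tr}Q^2)/48\le2.8$, and
$$J^*\le16\cdot\frac3{125}\Big(2.8-\frac{1.96}9\Big)<1.\qquad\square$$

### 5.4. A stronger inequality in dimension eight

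Over $\mathbb S^8$, a frame can have poles of odd index. We shall detect them with a closed $7$-form.

Let $[u,v]$ denote the linear form $X\mapsto\langle Xu,v\rangle$ on $\mathfrak{so}(9)$. For a uniformly random orthonormal pair $(u,v)$, put
$$\alpha=[u,v],\qquad\Omega=\sum_f[u,f]\wedge[v,f],\qquad\tau=\frac{176}7\,\mathbb E\Big[\alpha\wedge\frac{\Omega^3}6\Big],$$
where $f$ runs over an orthonormal basis of $\{u,v\}^\perp$. Since $\Omega(X,Y)=\langle(XY-YX)u,v\rangle$, both $\alpha$ and $\Omega$ depend linearly on $u\wedge v$. The form $\tau$ is invariant under conjugation, so it defines a closed bi-invariant form on $SO(9)$.

The squared length $\beta$ of the projection of a fixed unit vector to $\operatorname{span}(u,v)$ has law $\mathrm{Beta}(1,\frac72)$. In particular,
$$\mathbb E\beta^2=\tfrac8{99},\qquad\mathbb E\beta(1-\beta)=\tfrac{14}{99},\qquad\mathbb E(1-\beta)^2=\tfrac{63}{99}. \tag{5.7}$$

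**Lemma 5.4.** *The integral of $\tau$ over the sphere of left, or of right, multiplications by unit octonions in $SO(8)\subset SO(9)$ is $\pm2^7\sigma_7$.*

*Proof.* After left translation, each tangent plane has an orthonormal basis $I_1/2,\dots,I_7/2$, where the $I_j$ are anticommuting orthogonal complex structures on $\mathbb R^8$. For orthonormal $u,v\in\mathbb R^8$, rotate this basis so that $v=I_7u$. Then $\alpha(I_j/2)$ is $\frac12$ for $j=7$ and zero otherwise. For $i,j\le6$,
$$\Omega(I_i/2,I_j/2)=\tfrac12\langle I_7I_iu,I_ju\rangle,$$
which is half a Kähler form. Thus $\alpha\wedge\Omega^3/6=\pm\frac1{16}$, with constant sign by connectedness.

For $u,v\in\mathbb R^9$, projecting $u\wedge v$ to $\mathfrak{so}(8)$ multiplies this value by $(1-\beta)^2$. By (5.7), $\tau=\pm1$ on the tangent plane. $\square$

**Proposition 5.5.** *Let $d=8$, and let $|\tau|_P$ be the maximum of $|\tau|$ over the unit $7$-vectors of $P$. Then*
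$$J(P)+0.21\,|\tau|_P\le1,$$
*with equality only for stars.*

*Proof. Step 1: a bound for $J$.* The function $A(y)=G_8(y)/y=y^{-1}-3(1-y)+y(1-y)^2$ is convex on $(0,1]$. It satisfies $0.7<A(0.45)<A(\frac56)=\frac{781}{1080}$. We claim that
$$J(P)\le A\big(\max(y,\tfrac56)\big). \tag{5.8}$$

Fix $y_0\ge\frac56$, and let $P$ maximize $J$ subject to $y\le y_0$. If $y<y_0$, Lemma 5.1 applies. If $y=y_0$, then $q$ is a simple eigenvalue by (5.3), and its derivative along $P_t$ is $2\sum c_i^2(1-c_i^2)$. When this derivative is positive, $P_t$ satisfies the constraint for small $t<0$. When it is zero, $P_t=P$. So Lemma 5.1 applies in all cases, and $J\le A(y)$.

For $y\ge0.45$, convexity gives $A(y)\le A(y_0)$. For $y\le0.45$, (5.4) gives $J<0.69$. This proves (5.8).

*Step 2: $|\tau|_P\le1.28$.* We use the following consequence of Wirtinger's inequality. For covectors $U_j,V_j$ and $N=\sum|U_j||V_j|$,
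$$\Big|\frac1{k!}\Big(\sum_jU_j\wedge V_j\Big)^k\Big|\le\Big(\frac Nk\Big)^k\quad\text{on every unit simple $2k$-vector.} \tag{5.9}$$
Indeed, the coefficients in the normal form of the restricted $2$-form have sum at most $N$.

Fix a $7$-plane, and define $Q'$ for it as $Q$ was defined for $P$, so that $\operatorname{tr}Q'=14$. Rotate $(u,v)$ in its plane to diagonalize $Q'$ there, and put $S^2=Q'(u)Q'(v)$. For $\Omega$, the Cauchy–Schwarz inequality gives
$$N\le\big((Q'(u)-|\alpha|^2)(Q'(v)-|\alpha|^2)\big)^{1/2}\le S-|\alpha|^2.$$
Hence $|\alpha\wedge\Omega^3/6|\le|\alpha|(S-|\alpha|^2)^3/27\le8(S/7)^{7/2}$.

Put $t_k=\operatorname{tr}Q'^k$. Apply Wick's formula to the squared $Q'$-Gram determinant of two independent Gaussian vectors. It gives
$$7920\,\mathbb ES^4=t_1^4+2t_1^2t_2+7t_2^2-8t_1t_3-2t_4,$$
where $7920$ is the value of the right side for the identity matrix. We have $t_1t_3\ge t_2^2$ and $t_1^2t_4\ge t_2^3$. With $r=t_2/t_1^2$, the right side is therefore at most $t_1^4(1+2r-r^2-2r^3)\le1.52\,t_1^4$. By Hölder's inequality,
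$$|\tau|_P\le\frac{1408}7\Big(\frac{16\cdot1.52}{7920}\Big)^{7/8}<1.28.$$

*Step 3: if $\delta\le\frac43$, then $|\tau|_P\le0.83\,\delta^{3/2}$.* Rotate $(u,v)$ so that $v\perp e$ and $u=\sqrt\beta\,e+\sqrt{1-\beta}\,w$. Then $(v,w)$ is a uniform orthonormal pair in $e^\perp$, independent of $\beta$. Let $b=-\sqrt{1-\beta}\,e+\sqrt\beta\,w$, and write
$$\Omega=[u,b]\wedge[v,b]+\Omega',$$
where $\Omega'$ is the sum over an orthonormal basis $f_1,\dots,f_6$ of $\{e,v,w\}^\perp$.

Taking norms on $P$, set $\zeta=|[v,w]|$, $\eta^2=\sum|[v,f_j]|^2$ and $M=\sum|[u,f_j]|^2$. Then $\zeta^2+\eta^2=T(v)$. Moreover $|[u,b]|\le1$, and $\alpha\wedge[v,b]=\pm[v,e]\wedge[v,w]$ has norm at most $\zeta$. Put $W=M+|\alpha|^2$. By (5.9), on each $7$-plane in $P$,
$$\Big|\alpha\wedge\frac{\Omega^3}6\Big|\le\frac{\zeta\eta^2M}4+\frac{|\alpha|M^{3/2}\eta^3}{27}\le\frac{T(v)^{3/2}\,W(8+W)}{48\sqrt3}.$$
Here we used $\zeta\eta^2\le\frac2{3\sqrt3}T(v)^{3/2}$ and $|\alpha|M^{3/2}\le\frac{3\sqrt3}{16}W^2$.

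The quadratic form $\varepsilon(w)=|w|^2-|[e,w]|^2$ on $e^\perp$ is nonnegative, with trace $\delta$. Since $[u,b]=[e,w]$,
$$W=Q(u)-|[e,w]|^2=(7-\delta+\varepsilon(w))\beta+T(w)(1-\beta).$$
It follows that
$$W\le7\beta+\delta(1-\beta),\qquad\mathbb E(W\mid\beta,v)\le(7-\tfrac67\delta)\beta+\tfrac27\delta(1-\beta).$$
By (5.7),
$$\mathbb E\big(W(8+W)\mid v\big)\le\tfrac1{99}\big(1624+\tfrac{722}7\delta+6\delta^2\big)<18.$$
Convexity gives $\mathbb E\,T(v)^{3/2}\le\delta^{3/2}\,\mathbb E(v_1^2+v_2^2)^{3/2}=\frac{16}{105}\delta^{3/2}$. The claim follows because $\frac{176}7\cdot\frac{18}{48\sqrt3}\cdot\frac{16}{105}<0.83$.

*Step 4.* If $\delta\ge\frac43$, the sum in the statement is at most $\frac{781}{1080}+0.21\cdot1.28<0.992$. If $\delta\le\frac43$, it is at most $A(1-\delta/8)+0.21\cdot0.83\,\delta^{3/2}$. This function of $\delta$ is convex, equals $1$ at $0$, and is below $0.992$ at $\frac43$. $\square$

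## 6. THE REMAINING DIMENSIONS

We now average the evaluation maps $F_a(x)=s(x)a$ over $a\in\mathbb S^d$. This follows the integral-geometric approach to minimal cycles, for which see [13], although our sections need not be cycles.

Let $P(x)=s^{-1}ds(T_x\mathbb S^d)$, with the induced orientation. The Jacobian of $F_a$ at $x$ is $j_s(x)\Delta(a)$. By the area formula,
$$2^{d-1}\operatorname{av}_a\int\#F_a^{-1}(z)\,d\sigma(z)=\int J(P(x))\,j_s(x)\,d\sigma(x). \tag{6.1}$$
The same identity holds with $J^*$ if preimages are counted with signs.

Let $B$ be a cap whose boundary misses $E$. Choose a smooth section $s_B$ on $\overline B$, and put $\gamma_B=s_B^{-1}s:\partial B\to SO(d)$. For a unit vector $u\perp e_0$, the degree $k(B)$ of $x\mapsto\gamma_B(x)u$ is the sum of the indices in $B$ of the field $su$. It does not depend on $u$.

**Lemma 6.1.** *Let $a=\cos t\,e_0+\sin t\,u$ with $0<t<\pi$, and suppose that the boundary of $B=B(z,t)$ misses $E$.*

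1. *If $F_a$ omits $z$, then $k(B)=1$.*
2. *If $d$ is even and $d\notin\{2,4,8\}$, then $k(B)$ is even.*
3. *If $d$ is odd and $z$ is a regular value of $F_a$, then $z$ has signed multiplicity $1$.*

*Proof.* We have $F_a(x)=z$ exactly when $x\in\partial B$ and $s(x)u$ is the inward normal. If this never happens, then $su$ is homotopic on $\partial B$ to the outward normal. This proves (1).

The rank $d$ bundle over a $d$-sphere with clutching map $\gamma_B$ has Euler number $\pm k(B)$. The top Stiefel–Whitney class of such a bundle vanishes unless $d\in\{1,2,4,8\}$ [14]. This proves (2).

For odd $d$, replacing $u$ by $-u$ reverses the degree, so every pole of $su$ has index zero. Modify $su$ in small balls disjoint from $\partial B$ to obtain a smooth unit field $V$. The map $x\mapsto\cos t\,x+\sin t\,V(x)$ is homotopic to the identity, and it agrees with $F_a$ near all preimages of $z$. This proves (3). $\square$

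*Proof of Theorem 2.1 for $d=3$.* Lemma 6.1(3) and (6.1) give $\int J^*j_s\,d\sigma=4\sigma_3$. The function $J^*$ is an invariant $3$-form on $\mathfrak{so}(4)$, and hence a combination of the volume forms of the two ideals. Evaluating on the ideals shows that both coefficients are $\pm\sqrt2$.

Let $l_i$ and $m_i$ be the lengths of the two components of $X_i$, so that $l_i^2+m_i^2=1$. Then
$$J^*\le\sqrt2\,(l_1l_2l_3+m_1m_2m_3)\le\sqrt2,$$
with equality only on the ideals. Thus $\operatorname{Vol}(s)\ge2\sqrt2\,\sigma_3=V_3$. In case of equality, the connected image of $s$ lies in a coset of one of the two normal subgroups $SU(2)$. Hence $s$ is congruent to (a). $\square$

*Proof of Theorem 2.1 for $d\ge5$.* For $d=5$, Lemma 6.1(3) gives $\int J^*j_s\,d\sigma=V_5$, and Proposition 5.3 yields the bound. For $d\ge6$ with $d\ne8$, Lemma 6.1 shows that each $F_a$ covers almost every point. Then $\int Jj_s\,d\sigma\ge V_d$, and Proposition 5.2 yields the bound.

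Let $d=8$, and put
$$m(B)=\frac1{2^7\sigma_7}\int_{\partial B}s^*\tau.$$
Both $m(B)$ and $k(B)$ are additive functions of the class of $\gamma_B$ in $\pi_7(SO(8))$. This group is generated by left and right octonion multiplication, by the splitting $SO(8)\cong\mathbb S^7\times SO(7)$ and [17]. On each generator $k=1$, and $m=\pm1$ by Lemma 5.4. Thus $m(B)$ is an integer with the parity of $k(B)$. By Lemma 6.1(1),
$$\#F_a^{-1}(z)+|m(B(z,t))|\ge1$$
for almost every $(a,z)$.

We average this inequality. The angle $t$ has density $(\sigma_7/\sigma_8)\sin^7t$, and $\frac1\pi\int_0^\pi\sin^{14}t\,dt=\frac{429}{2048}$. Also $|s^*\tau|\le j_s|\tau|_{P(x)}$, because $ds$ shortens no vector. Formulas (2.1) and (6.1) give
$$2^7\sigma_8\le\int\Big(J(P(x))+\frac{429}{2048}\,|\tau|_{P(x)}\Big)j_s\,d\sigma\le\operatorname{Vol}(s).$$
The last step is Proposition 5.5, since $\frac{429}{2048}<0.21$.

Now suppose that equality holds for some $d\ge5$. Then every $P(x)$ is a star. Locally, $s^{-1}ds=\theta e^\top-e\theta^\top$, where $e$ is a smooth unit vector and $\theta$ is a coframe with values in $e^\perp$. Put $\phi=de+\theta/2$. In an orthonormal basis of $e^\perp$, the $\mathfrak{so}(e^\perp)$-part of the Maurer–Cartan equation reads
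$$\phi_i\wedge\theta_j=\phi_j\wedge\theta_i.$$
Hence $\phi_i\in\operatorname{span}(\theta_i,\theta_j)$ for every $j\ne i$, so $\phi_i=\lambda_i\theta_i$. The same equation then gives $\lambda_i=-\lambda_j$ for $i\ne j$, and therefore $\phi=0$.

It follows that $s^{-1}ds=H_e\,dH_e$. By connectedness, $s=gH_e=H_{ge}\,g$ for a constant orthogonal matrix $g$. The condition $s(x)e_0=x$ forces $s(x)=H_{x-ge_0}\,g$, which is congruent to (c). $\square$

*Proof of Theorem 2.2.* Let $\Phi:\mathbb S^7\to SO(8)$ be smooth, and let $\deg\Phi$ be the degree of $x\mapsto\Phi(x)a$, which is independent of $a$. The area formula and Proposition 5.2 give
$$\operatorname{Vol}(\Phi)\ge2^6\sigma_7\,|\deg\Phi|, \tag{6.2}$$
where volume is counted with multiplicity.

By triality [11], $\operatorname{Spin}(8)$ is the group of triples $(A,B,C)\in SO(8)^3$ such that $A(yz)=B(y)C(z)$ for all octonions $y,z$. The three projections are double covers. They induce the same metric, since ours is a fixed multiple of the Killing form. A smooth section therefore lifts to a triple $(s,s',s'')$ of maps with equal volumes.

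The Moufang identities give
$$x(yz)=(xyx)(\bar xz),\qquad(yz)x=(y\bar x)(xzx)\qquad(|x|=1).$$
So the lifts of left and right multiplication have degrees $(1,2,-1)$ and $(1,-1,2)$. These two maps generate $\pi_7(SO(8))$, and $\deg s=1$. The degrees of $(s,s',s'')$ are thus $(1,3j-1,2-3j)$ for an integer $j$. One of them has absolute value at least $2$, and (6.2) gives $\operatorname{Vol}(s)\ge2^7\sigma_7$. Model (a) attains this value. $\square$

## 7. CONCLUSION

Among rotation coordinates with finitely many poles, the least volume is now known on every sphere. The complex numbers and quaternions supply minimizers for $d\le4$, and reflections supply them for all $d\ge5$. The octonions are optimal on $\mathbb S^7$ when poles are forbidden. On $\mathbb S^2$, no rearrangement of finitely many poles improves on the section of [8], whose variance ratio is exactly $\pi/2$.

We have not proved uniqueness for $d=4$ or in Theorem 2.2. The problem also remains open for singular sets of positive dimension and for other homogeneous spaces.
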